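# Deformation Stability of Scattering: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mallat proved that wavelet scattering is Lipschitz continuous to deformations, up to a translation term, a logarithmic factor and a Hessian term. We give a short proof under the original hypotheses: Littlewood-Paley filters which decay at order $d+2$ with two derivatives, and displacement gradients bounded by $1-\epsilon$. The wavelet commutator is estimated with a change of variable, one integration by parts and the Plancherel formula, without Cotlar's lemma. The logarithm is improved to its square root. A separate argument removes both the logarithm and the Hessian, and covers Lipschitz displacements. As in the original theorem, the bounds apply at finite depth, or at infinite depth to signals with a finite mixed scattering norm.

## 1 Introduction

A representation $\Phi$ used for classification should change little when a signal is slightly warped. If $D_\tau f(x)=f(x-\tau(x))$, the amount of warping is measured by $|\nabla\tau|_\infty=\sup_x|\nabla\tau(x)|$, and one looks for an inequality

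$$\|\Phi(D_\tau f)-\Phi(f)\|\le C\,\|f\|\,|\nabla\tau|_\infty . \tag{1}$$

The scattering transform $S_J$ was designed with this goal. It alternates wavelet convolutions and complex moduli, and averages the results at a scale $2^J$. The main theorem of Mallat [10, Theorem 3] states that if $|\nabla\tau|_\infty\le1-\epsilon$ then

$$\|S_JD_\tau f-S_Jf\|\le C\,\|Sf\|_{1,P_J}\Big(2^{-J}|\tau|_\infty+|\nabla\tau|_\infty\Big(\log\frac{|\tau|_\infty}{|\nabla\tau|_\infty}\vee1\Big)+|H\tau|_\infty\Big). \tag{2}$$

Here $H\tau$ is the Hessian, $a\vee b=\max(a,b)$, and $\|Sf\|_{1,P_J}$ adds up the norms of the layers of the network. For a network with $m$ layers, this factor can be replaced by $m\|f\|$.

The difficulty lies in the commutator of $D_\tau$ with the wavelet transform, which involves infinitely many scales. In [10, Appendix C], three ranges of scales are treated by separate operator estimates. At fine scales, $\tau$ is expanded to second order and Cotlar's almost orthogonality lemma is applied, which requires bounding the kernels of products of four operators.

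The later proofs that we know keep this architecture. Nicola and Trapasso [11] adapt it to $C^{1+\alpha}$ displacements, and Chua, Hirn and Little [3] to continuous scales. Both assume a filter decay of order $d+3$, and note that the order $d+2$ stated in [10] appears insufficient for that argument. Short proofs are available for band-limited signals [13], but their constants depend on the bandwidth, so they do not give (2).

We prove (2) with the original decay $d+2$. Once the Jacobian is set aside, the commutator at the scale $2^j$ is an integral operator $K_j$ whose kernel and rescaled kernel gradient are of size $|\nabla\tau|_\infty$. Such an operator acts like a local average multiplied by the function $K_j1$, and the Plancherel formula sums the errors over all scales at once. The logarithm and the Hessian in (2) then come from a numerical series, $\sum_j\|K_j1\|_\infty^2$. The proof uses no lemma of [10] and no theorem on singular integrals or maximal functions.

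Several ingredients are borrowed. The reduction to a wavelet commutator is Mallat's. So is the separation of the Jacobian, which he uses at coarse scales [10, (141)-(142)]. Subtracting $K_j1$ times an average is a device of Coifman and Meyer [5], familiar from the $T(1)$ theorem for square functions of Christ and Journé [2]. Our contribution is to observe that these two steps work together at every scale, and replace the singular integral analysis of [10].

The same reduction shows that the logarithm and the Hessian can be dropped from (2), so that $\tau$ need only be Lipschitz, with constant at most $1-\epsilon$. Related estimates exist in other settings. Di Plinio, Guo, Thiele and Zorin-Kranich [6] almost diagonalize small Lipschitz changes of variable on the line with band-limited filters. Getter and Trapasso [9] treat Lipschitz displacements for non-wavelet packets in the plane and signals in Sobolev spaces. Chung [4] applies the $T(1)$ theorem to the first order part of a similar kernel, for one-dimensional dyadic shifts.

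Section 2 states the hypotheses and bounds the wavelet commutator. Section 3.1 propagates this bound through the network, and Section 3.2 completes the proof of (2). The extension to Lipschitz displacements is in Section 3.3 and Appendix A, and is not needed for (2).

## 2 Wavelets and Deformations

Section 2.1 collects the properties of filters and deformations that we use. Section 2.2 contains the central estimate, which shows that a wavelet transform nearly commutes with a deformation.

### 2.1 Filters and Changes of Variable

Signals are real valued functions in $\mathbf L^2(\mathbb R^d)$, as in [10], and operator norms are taken over such functions. The dilation of a filter $h$ is written $h_j(x)=2^{-dj}h(2^{-j}x)$.

We fix a real filter $\phi$ and finitely many complex wavelets $\{\psi_\gamma\}_{\gamma\in\Gamma}$. Each of these filters $h$ is twice differentiable, with

$$|h(x)|+|\nabla h(x)|+|Hh(x)|\le C\,(1+|x|)^{-d-2}. \tag{3}$$

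We only need the upper half of the Littlewood-Paley condition: for almost all $\omega$,

$$|\hat\phi(\omega)|^2+\frac12\sum_{j<0}\sum_{\gamma\in\Gamma}\Big(|\hat\psi_\gamma(2^j\omega)|^2+|\hat\psi_\gamma(-2^j\omega)|^2\Big)\le1 . \tag{4}$$

Since $\hat\psi_\gamma$ is continuous, the convergence of this series forces $\int\psi_\gamma=0$.

Let $\Lambda_J=\{(j,\gamma):j<J,\ \gamma\in\Gamma\}$. We write $A_Jf=f\star\phi_J$, and $W_\lambda f=f\star(\psi_\gamma)_j$ for $\lambda=(j,\gamma)$. The wavelet transform is $\overline W_Jf=\{A_Jf,\,W_\lambda f\}_{\lambda\in\Lambda_J}$. For real $f$ the function $|\hat f|$ is even, so (4) at $2^J\omega$ and the Plancherel formula give, for every $J\in\mathbb Z$,

$$\|\overline W_Jf\|^2=\|A_Jf\|^2+\sum_{\lambda\in\Lambda_J}\|W_\lambda f\|^2\le\|f\|^2 . \tag{5}$$

A displacement $\tau:\mathbb R^d\to\mathbb R^d$ is always assumed to be Lipschitz, with constant

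$$\kappa=|\nabla\tau|_\infty\le1-\epsilon,\qquad\epsilon>0 .$$

Constants $C$ depend only on $d$, $\epsilon$ and the filters.

The map $\eta(x)=x-\tau(x)$ satisfies $\epsilon|x-y|\le|\eta(x)-\eta(y)|\le2|x-y|$, and it is onto by the contraction principle. The eigenvalues of $\mathbf 1-\nabla\tau$ lie within $\kappa$ of $1$, so the Jacobian $\rho=\det(\mathbf 1-\nabla\tau)$ satisfies

$$\epsilon^d\le\rho\le2^d\quad\text{and}\quad|1-\rho|\le2^d\kappa . \tag{6}$$

The change of variable formula reads

$$\int F(u)\,du=\int F(\eta(y))\,\rho(y)\,dy,\quad\text{and hence}\quad\|D_\tau f\|\le\epsilon^{-d/2}\|f\| . \tag{7}$$

If $\tau$ is not $C^1$, derivatives are taken almost everywhere and (7) remains valid for integrable $F$ [7, Chapter 3]. This only matters in Section 3.3.

When $\tau$ is twice differentiable, its Hessian is used only through $|\nabla\tau(x)-\nabla\tau(y)|\le|H\tau|_\infty|x-y|$. For bounded $\tau$ we write

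$$\ell(\tau)=\log\frac{|\tau|_\infty}{|\nabla\tau|_\infty}\vee1 ,$$

with $\ell(\tau)=1$ if $\tau$ is constant.

### 2.2 Wavelet Commutator

Let $[A,B]=AB-BA$, where $D_\tau$ acts on each component of $\overline W_Jf$. The following proposition bounds the wavelet commutator uniformly in $J$.

**Proposition 1** *Suppose that the filters satisfy (3) and (4). If $\tau$ is bounded and twice differentiable with $|\nabla\tau|_\infty\le1-\epsilon$, then for all $J\in\mathbb Z$*

$$\|[\overline W_J,D_\tau]\|\le C\,\Big(|\nabla\tau|_\infty\,\ell(\tau)^{1/2}+|H\tau|_\infty\Big). \tag{8}$$

*Proof:* Translations commute with convolutions, so we may suppose that $\kappa>0$. We first separate the Jacobian by writing

$$D_\tau f=g+r\quad\text{with}\quad g=\rho\,D_\tau f,\quad r=(1-\rho)\,D_\tau f .$$

Both functions are real. By (6) and (7), $\|g\|\le C\|f\|$ and $\|r\|\le C\kappa\|f\|$.

Let $h$ be $\phi$ or one of the $\psi_\gamma$, and let $Z_jf=f\star h_j$. Formula (7) gives $D_\tau Z_jf(x)=\int h_j(\eta(x)-\eta(y))\,g(y)\,dy$. Therefore

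$$[Z_j,D_\tau]f=Z_jr+K_jg , \tag{9}$$

where $K_j=K_j^h$ is the integral operator with kernel

$$k_j(x,y)=h_j(x-y)-h_j(\eta(x)-\eta(y)).$$

To bound this kernel, set $z=2^{-j}(x-y)$ and $\delta=2^{-j}(\tau(x)-\tau(y))$. Then

$$\begin{aligned}2^{dj}\,k_j(x,y)&=h(z)-h(z-\delta),\\ 2^{dj+j}\,\nabla_yk_j(x,y)&=\nabla h(z-\delta)-\nabla h(z)-\nabla\tau(y)^T\,\nabla h(z-\delta).\end{aligned}$$

Since $|\delta|\le\kappa|z|$, the segment from $z$ to $z-\delta$ stays at distance at least $\epsilon|z|$ from the origin. On this segment, $\nabla h$ and $Hh$ are thus bounded by $C(1+|z|)^{-d-2}$. With $w(x)=(1+|x|)^{-d-1}$, the mean value inequality gives

$$|k_j(x,y)|+2^j\,|\nabla_yk_j(x,y)|\le C\,\kappa\,w_j(x-y). \tag{10}$$

Since $|\delta|\le2^{1-j}|\tau|_\infty$, it also gives

$$|k_j(x,y)|\le C\,2^{-j}|\tau|_\infty\,w_j(x-y). \tag{11}$$

In (9), the terms in $r$ together form $\overline W_Jr$, whose norm is at most $\|r\|$ by (5). For the low-pass filter, (10) and Young's inequality give $\|K_J^\phi g\|\le C\kappa\|g\|$. Hence

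$$\|[\overline W_J,D_\tau]f\|\le C\kappa\|f\|+\sum_{\gamma\in\Gamma}\Big(\sum_{j\in\mathbb Z}\|K_j^{\psi_\gamma}g\|^2\Big)^{1/2}. \tag{12}$$

The next lemma replaces $K_j$ by an average followed by a multiplication. Let $B_jg=g\star\chi_j$, where $\chi$ is the Gaussian with $\hat\chi(\omega)=e^{-|\omega|^2}$, and let

$$b_j(x)=b_j^h(x)=\int k_j(x,y)\,dy .$$

**Lemma 1** *For all $g\in\mathbf L^2(\mathbb R^d)$*

$$\sum_{j\in\mathbb Z}\|K_jg-b_j\,B_jg\|^2\le C\,\kappa^2\,\|g\|^2 . \tag{13}$$

To prove the lemma, we write the high frequencies of $g$ as a divergence. With $s=2^j|\omega|$,

$$g=B_jg+\operatorname{div}V_j\quad\text{where}\quad\hat V_j(\omega)=-\frac{i\omega}{|\omega|^2}\,(1-e^{-s^2})\,\hat g(\omega).$$

Both $V_j$ and $k_j(x,\cdot)$ are square integrable together with their first derivatives, so we can integrate by parts:

$$K_jg(x)-b_j(x)B_jg(x)=\int k_j(x,y)\,\big(B_jg(y)-B_jg(x)\big)\,dy-\int\nabla_yk_j(x,y)\cdot V_j(y)\,dy .$$

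Inserting (10), setting $y=x-2^jz$ and applying Minkowski's inequality yields

$$\|K_jg-b_jB_jg\|\le C\kappa\int w(z)\,\Big(\|B_jg(\cdot-2^jz)-B_jg\|+2^{-j}\|V_j\|\Big)\,dz .$$

Since $|e^{it}-1|^2\le2|t|$, the Plancherel formula gives

$$\begin{aligned}\|B_jg(\cdot-2^jz)-B_jg\|^2&\le C\,|z|\int s\,e^{-2s^2}\,|\hat g(\omega)|^2\,d\omega,\\ 2^{-2j}\|V_j\|^2&\le C\int s^{-2}(1-e^{-s^2})^2\,|\hat g(\omega)|^2\,d\omega .\end{aligned}$$

Both weights are at most $\min(s,s^{-1})$, and $\int w(z)(1+|z|^{1/2})\,dz<\infty$. It follows that

$$\|K_jg-b_jB_jg\|^2\le C\kappa^2\int\min\Big(2^j|\omega|,\frac1{2^j|\omega|}\Big)\,|\hat g(\omega)|^2\,d\omega .$$

For $\omega\ne0$, the sum over $j$ of this minimum consists of two geometric series and is at most $4$. This proves the lemma.

Inserting (13) in (12) gives

$$\|[\overline W_J,D_\tau]f\|\le C\kappa\|f\|+\sum_{\gamma\in\Gamma}\Big(\sum_{j\in\mathbb Z}\|b_j^{\psi_\gamma}\,B_jg\|^2\Big)^{1/2}. \tag{14}$$

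The only property of $\tau$ used for (14) is that it is Lipschitz with $\kappa\le1-\epsilon$.

Since $\|B_jg\|\le\|g\|$, it remains to bound $\sum_j\|b_j\|_\infty^2$ for $h=\psi_\gamma$. We have $\int h_j=0$, and hence also $\int h_j(\eta(x)-\eta(y))\rho(y)\,dy=0$ by (7). Therefore

$$b_j(x)=-\int h_j(\eta(x)-\eta(y))\,dy=\int h_j(\eta(x)-\eta(y))\,\frac{\rho(y)-\rho(x)}{\rho(x)}\,dy . \tag{15}$$

The determinant is Lipschitz on bounded sets of matrices, so $|\rho(y)-\rho(x)|\le C|H\tau|_\infty|x-y|$. By (3) and (6), the last integrand is then at most $C\,2^j|H\tau|_\infty\,w_j(x-y)$ in modulus. Integrating this bound, as well as (10) and (11), gives

$$\|b_j\|_\infty\le C\,\min\big(2^j|H\tau|_\infty\,,\ \kappa\,,\ 2^{-j}|\tau|_\infty\big). \tag{16}$$

Let $N\ge1$ be the smallest positive integer with $2^{-N}|\tau|_\infty\le\kappa$, so that $N\le C\ell(\tau)$. We use the three bounds of (16) for $j\le0$, $0<j\le N$ and $j>N$ respectively:

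$$\sum_{j\in\mathbb Z}\|b_j\|_\infty^2\le C\,\big(|H\tau|_\infty^2+N\kappa^2+\kappa^2\big).$$

Together with (14) and $\|g\|\le C\|f\|$, this proves (8). $\square$

## 3 Scattering Stability

Each layer of a scattering network creates one commutator error, which later layers do not amplify. Section 3.1 makes this precise, and Section 3.2 derives the stability theorem. Section 3.3 extends it to Lipschitz displacements.

### 3.1 Error Propagation

We recall the scattering operator of [10].

**Definition 1** *Let $P_J$ be the set of finite sequences $p=(\lambda_1,\dots,\lambda_{|p|})$ in $\Lambda_J$, including the empty path $0$. Let $p+\lambda$ be the path $p$ followed by $\lambda$. We set*

$$S(0)f=f,\qquad S(p+\lambda)f=|W_\lambda S(p)f|,\qquad S_J(p)f=A_JS(p)f .$$

*The scattering transform is $S_Jf=\{S_J(p)f\}_{p\in P_J}$, with $\|S_Jf\|^2=\sum_p\|S_J(p)f\|^2$. Its restriction to paths of length $|p|<m$ is $S_{J,m}f$.*

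The layer norms and the mixed scattering norm are

$$a_n(f)=\Big(\sum_{p\in P_J,\,|p|=n}\|S(p)f\|^2\Big)^{1/2}\quad\text{and}\quad\|Sf\|_{1,P_J}=\sum_{n\ge0}a_n(f). \tag{17}$$

Applying (5) to each $S(p)f$ shows that $a_{n+1}(f)\le a_n(f)\le\|f\|$. The following proposition plays the role of [10, Lemma 4].

**Proposition 2** *Suppose that (5) holds, and let $M=\|[\overline W_J,D_\tau]\|+\|D_\tau A_J-A_J\|$. For all real $f\in\mathbf L^2(\mathbb R^d)$ and all $m\ge0$*

$$\|S_{J,m}D_\tau f-S_{J,m}f\|\le M\sum_{n<m}a_n(f). \tag{18}$$

*Proof:* Let $u_p=S(p)f$. The internal error and the output error along $p$ are

$$e_p=S(p)D_\tau f-D_\tau u_p\quad\text{and}\quad o_p=S_J(p)D_\tau f-S_J(p)f .$$

The modulus commutes with $D_\tau$, so $e_{p+\lambda}=|W_\lambda(e_p+D_\tau u_p)|-|D_\tau W_\lambda u_p|$. Hence, pointwise,

$$\begin{aligned}|e_{p+\lambda}|&\le\big|W_\lambda e_p+[W_\lambda,D_\tau]u_p\big|,\\ o_p&=A_Je_p+[A_J,D_\tau]u_p+(D_\tau A_J-A_J)u_p .\end{aligned}$$

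Since $e_p$ and $u_p$ are real, the triangle inequality and (5) give

$$\Big(\|o_p\|^2+\sum_{\lambda\in\Lambda_J}\|e_{p+\lambda}\|^2\Big)^{1/2}\le\|\overline W_Je_p\|+M\|u_p\|\le\|e_p\|+M\|u_p\| .$$

Set $R_n^2=\sum_{|p|<n}\|o_p\|^2+\sum_{|p|=n}\|e_p\|^2$. By the last inequality and the triangle inequality in $\mathbf l^2$,

$$R_{n+1}\le\Big(\sum_{|p|<n}\|o_p\|^2+\sum_{|p|=n}\big(\|e_p\|+M\|u_p\|\big)^2\Big)^{1/2}\le R_n+M\,a_n(f).$$

Since $R_0=\|e_0\|=0$ and the left side of (18) is at most $R_m$, this proves (18). $\square$

### 3.2 Stability to Translations and Deformations

We can now prove Mallat's theorem, with a square root on the logarithm.

**Theorem 1** *Suppose that the filters satisfy (3) and (4), and let $\epsilon>0$. There exists $C$ such that the following holds for all $J\in\mathbb Z$, all bounded twice differentiable $\tau$ with $|\nabla\tau|_\infty\le1-\epsilon$, and all real $f\in\mathbf L^2(\mathbb R^d)$. If $\|Sf\|_{1,P_J}<\infty$ then*

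$$\|S_JD_\tau f-S_Jf\|\le C\,\|Sf\|_{1,P_J}\Big(2^{-J}|\tau|_\infty+|\nabla\tau|_\infty\,\ell(\tau)^{1/2}+|H\tau|_\infty\Big). \tag{19}$$

*Without this condition on $f$, for all $m\ge0$*

$$\|S_{J,m}D_\tau f-S_{J,m}f\|\le C\,m\,\|f\|\Big(2^{-J}|\tau|_\infty+|\nabla\tau|_\infty\,\ell(\tau)^{1/2}+|H\tau|_\infty\Big). \tag{20}$$

*Proof:* The function $v=A_Jf$ is $C^1$, with $\|\nabla v\|\le2^{-J}\|\nabla\phi\|_1\|f\|$, and

$$D_\tau v(x)-v(x)=-\int_0^1\tau(x)\cdot\nabla v(x-t\tau(x))\,dt .$$

Minkowski's inequality and (7), applied to the displacements $t\tau$, give

$$\|D_\tau A_J-A_J\|\le\epsilon^{-d/2}\,\|\nabla\phi\|_1\,2^{-J}|\tau|_\infty . \tag{21}$$

The constant $M$ of Proposition 2 is bounded by the sum of (8) and (21). Since $a_n(f)\le\|f\|$, (18) proves (20). Letting $m$ go to $\infty$ in (18) proves (19). $\square$

Since $\ell(\tau)\ge1$, these bounds imply the two inequalities (48) and (49) of [10, Theorem 3]. The second one is printed there with a factor $\|f\|^2$. This is a misprint for $\|f\|$, as homogeneity and the proof in [10] show.

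The journal version of the theorem has $\sup_{x,y}|\tau(x)-\tau(y)|$ instead of $|\tau|_\infty$ inside the logarithm. Our proof gives this form as well, because (11) only uses a bound on $|\tau(x)-\tau(y)|$.

### 3.3 Lipschitz Displacements

The logarithm and the Hessian appeared when $b_j$ was replaced by its supremum. Estimating $b_j$ on average over cubes eliminates both.

**Theorem 2** *Suppose that the filters satisfy (3) and (4), and let $\epsilon>0$. There exists $C$ such that for all $J\in\mathbb Z$ and all Lipschitz $\tau$ with $|\nabla\tau|_\infty\le1-\epsilon$*

$$\|[\overline W_J,D_\tau]\|\le C\,|\nabla\tau|_\infty . \tag{22}$$

*If $\tau$ is also bounded, then for all real $f\in\mathbf L^2(\mathbb R^d)$ with $\|Sf\|_{1,P_J}<\infty$*

$$\|S_JD_\tau f-S_Jf\|\le C\,\|Sf\|_{1,P_J}\,\big(2^{-J}|\tau|_\infty+|\nabla\tau|_\infty\big). \tag{23}$$

*The same bound holds for $S_{J,m}$ and all real $f\in\mathbf L^2(\mathbb R^d)$, with $m\|f\|$ in place of $\|Sf\|_{1,P_J}$.*

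*Proof:* Inequality (14) was established for Lipschitz displacements. Its last term is bounded by the following lemma, proved in Appendix A.

**Lemma 2** *If $h=\psi_\gamma$ then for all $g\in\mathbf L^2(\mathbb R^d)$*

$$\sum_{j\in\mathbb Z}\|b_j\,B_jg\|^2\le C\,\kappa^2\,\|g\|^2 . \tag{24}$$

Inserting (24) in (14) proves (22). The scattering bounds follow from (18), (21) and (22), as in Theorem 1. $\square$

At finite depth and with a large enough averaging scale, we obtain the inequality (1) with no correction term.

**Corollary 1** *Under the hypotheses of Theorem 2, if $|\tau|_\infty\le2^J|\nabla\tau|_\infty$ then for all real $f\in\mathbf L^2(\mathbb R^d)$ and all $m\ge0$*

$$\|S_{J,m}D_\tau f-S_{J,m}f\|\le C\,m\,\|f\|\,|\nabla\tau|_\infty .$$

Theorem 2 extends the stability bound of [11, Theorem 1.2] from $C^{1+\alpha}$ to Lipschitz displacements. Nicola and Trapasso also ask whether (23) holds at infinite depth with $\|f\|$ in place of the mixed norm [11, (1.6)]. We do not settle that question.

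## A Proof of Lemma 2

The argument is classical. We verify a Carleson condition in the manner of Fefferman and Stein [8], and then prove the corresponding case of Carleson's embedding [1]. We use the Hardy-Littlewood theorem [12, Chapter I]: if $\mathcal Mg(x)$ is the supremum of the averages of $|g|$ over balls centered at $x$, then $\|\mathcal Mg\|\le C\|g\|$.

We first show that every cube $Q$ of side $2^k$ satisfies

$$\sum_{j\le k}\int_Q|b_j(x)|^2\,dx\le C\,\kappa^2\,|Q| . \tag{25}$$

Let $\sigma=1-1/(\rho\circ\eta^{-1})$. This function is real, and $\|\sigma\|_\infty\le C\kappa$ by (6). The first equality in (15), the change of variable $u=\eta(y)$ and $\int h_j=0$ give

$$b_j(x)=\sigma\star h_j(\eta(x)).$$

The set $\eta(Q)$ lies in a ball $\Omega$ of radius $\sqrt d\,2^k$. By (7), the left side of (25) is at most $\epsilon^{-d}\sum_{j\le k}\int_\Omega|\sigma\star h_j|^2$.

Write $\sigma=\sigma'+\sigma''$, where $\sigma'$ is the restriction of $\sigma$ to the concentric ball of double radius. Applying (5) with $J=k+1$ gives

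$$\sum_{j\le k}\|\sigma'\star h_j\|^2\le\|\sigma'\|^2\le C\kappa^2|Q| .$$

For $u\in\Omega$ and $j\le k$, the decay (3) gives

$$|\sigma''\star h_j(u)|\le\|\sigma\|_\infty\int_{|z|\ge2^k}|h_j(z)|\,dz\le C\kappa\,4^{j-k}.$$

Since $|\Omega|\le C|Q|$, these two bounds prove (25).

Let $Q_j(x)$ be the half-open dyadic cube of side $2^j$ which contains $x$, and define

$$\mu_k(x)=\sup_{j\ge k}\ \sup_{y\in Q_j(x)}|B_jg(y)|^2 .$$

This function is constant on dyadic cubes of side $2^k$ and is nonincreasing in $k$. It is finite and tends to $0$ as $k\to+\infty$, because $\|B_jg\|_\infty\le C\,2^{-dj/2}\|g\|$. Therefore

$$|B_jg|^2\le\mu_j=\sum_{k\ge j}(\mu_k-\mu_{k+1}),$$

where each $\mu_k-\mu_{k+1}$ is nonnegative and constant on dyadic cubes of side $2^k$. Exchanging the sums and applying (25) on each of these cubes gives

$$\sum_j\|b_jB_jg\|^2\le\sum_k\int(\mu_k-\mu_{k+1})\sum_{j\le k}|b_j|^2\le C\kappa^2\int\sum_k(\mu_k-\mu_{k+1})=C\kappa^2\int\sup_k\mu_k .$$

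If $y\in Q_j(x)$ then $\chi_j(y-u)\le C\,w_j(x-u)$ for all $u$. Summing over dyadic annuli centered at $x$ shows that $|g|\star w_j(x)\le C\,\mathcal Mg(x)$. Hence $\sup_k\mu_k\le C\,(\mathcal Mg)^2$, and the Hardy-Littlewood theorem proves (24). $\square$
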